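# SOLVING CONVEX JOINT CHANCE CONSTRAINED PROGRAMS WITH GAUSSIAN RIGHT-HAND SIDES USING ONE ACCURATE PROBABILITY EVALUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for joint chance constrained programs spend most of their time computing probabilities. We consider convex programs in $n$ variables, over a bounded set, where $q$ inequalities with Gaussian right-hand sides must hold jointly with probability $p\ge 1/2$. The correlation matrix is arbitrary and may be singular. We show that a randomized method solves such a program to accuracy $\varepsilon$ with at most one probability evaluation of precision $\varepsilon/8$ and $\tilde O(n/\varepsilon+\varepsilon^{-4/3})$ simulated scenarios. Maximizing the probability, when its maximum is at least $1/3$, takes $\tilde O(n/\varepsilon)$ scenarios and no accurate evaluation. These counts do not depend on the dimension or the correlations of the random vector, and they depend only polylogarithmically on $q$ and on the scale of the data. When the inequalities are accessed through an oracle returning the most violated one, we determine the complexity of both problems up to logarithmic factors: it is $n/\varepsilon+1/\varepsilon^2$ for the first and $n/\varepsilon$ for the second. The main tool is a curvature inequality for the multivariate normal distribution function. It shows that, between two fixed decisions of probability at least $1/8$, a gradient estimated from $N$ scenarios raises a cutting plane above the true constraint by only $\tilde O(1/N)$.

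**Key words.** Joint Chance Constraints, Inexact Oracles, Cutting-Plane Methods, Gaussian Measure, Oracle Complexity

**AMS subject classifications.** 90C15, 90C25, 90C60, 65C05, 52A40

## 1. Introduction and Motivation

The operator of a hydro valley chooses a turbining schedule before the inflows are known. The schedule should be profitable, and it should keep all reservoirs within their bounds, at all time steps, with a prescribed probability. With Gaussian inflows this leads to the program

$$\min_{x\in X}\{f(x):\varphi(x)\ge p\},\qquad \varphi(x)=\mathbb P\big[\langle v_i,\xi\rangle\le \ell_i(x),\ i=1,\dots,q\big].\tag{1.1}$$

Here $\xi$ is standard Gaussian in $\mathbb R^m$, the $v_i$ are unit vectors, the $\ell_i$ are concave, $f$ is convex, and $X\subset\mathbb R^n$ is convex and compact. Every correlation matrix is the Gram matrix of some unit vectors. By Prékopa's theorem [25], the function $c=\log p-\log\varphi$ is convex.

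Van Ackooij and Sagastizábal [3] solve (1.1) by a bundle method for *upper* inexact oracles, whose linearizations may lie above $c$. Each of their iterations calls Genz's integration code [13] for the value of $\varphi$ and for the conditional probabilities that make up its gradient. They report that the oracle takes up to 98% of the running time. Tightening its precision from $10^{-4}$ to $10^{-5}$ increases that time from 723 to 54391 minutes, and they suggest that a varying precision could gain a factor of three.

This raises the question of how much integration (1.1) really requires. One Monte Carlo evaluation of $\varphi$ with precision $\varepsilon$ uses on the order of $\varepsilon^{-2}$ scenarios. A method working at that precision pays this price at every iteration. The usual guarantees for sample approximation ask for about $n\varepsilon^{-2}$ scenarios, and the sampled problem is nonconvex [20].

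We show that the price has to be paid only once. Under the boundedness assumptions of § 2.1, we prove the following. The symbol $\tilde O$ hides powers of the logarithm defined in (2.2).

- If $\max_X\varphi\ge1/3$, then $\varphi$ can be maximized to accuracy $\varepsilon$ with $\tilde O(n/\varepsilon)$ scenarios (Thm. 4.3).
- If $p\ge1/2$, then (1.1) can be solved to accuracy $\varepsilon$ with at most one accurate evaluation of $\varphi$ and $\tilde O(n/\varepsilon+\varepsilon^{-4/3})$ scenarios (Thm. 4.4). No Slater point is needed, and with high probability a returned decision is exactly feasible.
- If the inequalities are accessed through a most-violated-constraint oracle, the optimal numbers of calls for these two problems are $n/\varepsilon$ and $n/\varepsilon+\varepsilon^{-2}$, up to logarithms (Thm. 4.5).

These results rest on the fact that, for Gaussian constraints, *the noise in a cutting plane is dominated by the curvature of the constraint*. One scenario gives an unbiased estimate of the whole gradient. We prove that its variance along a displacement is at most a polylogarithmic multiple of the gap between $c$ and its exact linearization, up to a negligible term. Large errors therefore occur only where that gap can absorb them.

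The oracle and the solver are described in Sec. 2, and the curvature inequality is proved in Sec. 3. Sec. 4 derives the complexity bounds and compares them with earlier work. Sec. 5 returns to the hydro valley.

## 2. Designing a Solver for Gaussian Constraints

**2.1. Initial setting.** We suppose that a number $\Lambda\ge2$ is known such that

$$\begin{aligned}&X \text{ lies in the ball } B(0,\Lambda) \text{ and contains some ball of radius } 1/\Lambda,\\ &f \text{ and the } \ell_i \text{ are } \Lambda\text{-Lipschitz.}\end{aligned}\tag{2.1}$$

The set $X$ is given by a separation oracle. Exact values and subgradients of $f$ and of the $-\ell_i$ are available. Given an accuracy $0<\varepsilon\le1/200$ and a failure probability $0<\delta\le1/2$, we put

$$\mathcal L=\log\frac{nq\Lambda}{\varepsilon\delta}.\tag{2.2}$$

The letter $C$ denotes absolute constants, which may change from line to line. The symbols $\gtrsim$ and $\asymp$ hide absolute constants.

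A *scenario* is an independent draw of $\xi$. Each scenario is processed in $O(qm)$ real arithmetic operations. Apart from the one accurate evaluation in Thm. 4.4, the remaining work of our algorithms is polynomial in $n$, $q$ and $\mathcal L$.

Our notion of accuracy is modelled on [3, Thm. 4.1]. Let $X_\varepsilon=\{y\in X:\varphi(y)\ge p+\varepsilon\}$. An *$\varepsilon$-solution* of (1.1) is either a correct declaration that $X_\varepsilon$ is empty, or a point $\bar x\in X$ with

$$\varphi(\bar x)\ge p\qquad\text{and}\qquad f(\bar x)\le f(y)+\varepsilon\quad\text{for all }y\in X_\varepsilon .$$

Let $\gamma$ be the standard Gaussian measure, and let $\gamma_\partial$ be surface measure weighted by the Gaussian density. For $z\in\mathbb R^q$ define

$$K(z)=\{y\in\mathbb R^m:\langle v_i,y\rangle\le z_i\text{ for all }i\},\qquad P(z)=\gamma(K(z)).$$

Then $\varphi(x)=P(\ell(x))$, and $P$ is continuous, nondecreasing and log-concave. Writing $\mathbf 1=(1,\dots,1)$, Nazarov's inequality [22, 8] states that

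$$P(z)-P(z-s\mathbf 1)\le s\,(\sqrt{2\log q}+2)\qquad\text{for } s\ge0.\tag{2.3}$$

Let $F_i(z)$ be the set of points of $K(z)$ where inequality $i$ is active. If inequality $i$ repeats one of smaller index, we set $F_i(z)=\emptyset$ instead. When $P(z)>0$, these sets partition $\partial K(z)$ up to null sets. Put

$$w_i(z)=\gamma_\partial(F_i(z)).$$

For a nonsingular correlation matrix, $w=\nabla P$ is the classical gradient formula; see [25, 14].

**2.2. A gradient from one scenario.** Let $\Phi$ be the standard normal distribution function and let $\kappa=\Phi'/(1-\Phi)$ be its hazard rate. The function $\kappa$ is increasing, and $\kappa(r)\le r+1$ for $r\ge0$.

Given $z$ and a scenario $\xi$, let $G=\max_j(\langle v_j,\xi\rangle-z_j)$, and let $i$ be the first index attaining this maximum. With $e_i$ the $i$-th coordinate vector of $\mathbb R^q$, define

$$W(z,\xi)=\begin{cases}\kappa(z_i)\,e_i&\text{if }G>0\text{ and }\xi-Gv_i\in K(z),\\0&\text{otherwise.}\end{cases}\tag{2.4}$$

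In words, we project the scenario onto its most violated inequality and check whether this repairs all the others.

LEMMA 2.1 (Unbiased oracle). *If $P(z)>0$, then $\mathbb E\,W(z,\xi)=w(z)$. Moreover, for every $h\in\mathbb R^q$,*

$$\mathbb E\langle W(z,\xi),h\rangle^2=\sum_i\kappa(z_i)\,w_i(z)\,h_i^2.\tag{2.5}$$

*Proof.* If $W_i\neq0$, then $\xi$ lies in the prism $F_i(z)+(0,\infty)v_i$. Conversely, let $\xi=y+sv_i$ with $y\in F_i(z)$ and $s>0$. Then $\langle v_j,\xi\rangle-z_j\le s\langle v_j,v_i\rangle\le s$ for every $j$. Equality holds throughout exactly when $v_j=v_i$ and $z_j=z_i$. So $G=s$, the index $i$ is the first maximizer, and $W_i\ne0$.

By Fubini's theorem the prism has Gaussian measure $w_i(z)/\kappa(z_i)$. Both formulas follow. □

**2.3. A cutting-plane solver without accurate function values.** We use Vaidya's deterministic method [26] in the following form. The method proposes points $x^k$ and receives arbitrary nonzero vectors $g^k$. After $M=O(n\log(n\Lambda/\varrho))$ steps, each of polynomial cost, the set

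$$\{u\in[-\Lambda,\Lambda]^n:\langle g^k,u-x^k\rangle\ge0\text{ for all }k\le M\}\tag{2.6}$$

contains no ball of radius $\varrho$. The vectors may be arbitrary because, if a ball survived, they would be valid separation answers for any smaller concentric ball.

**Algorithm 2.2.** *The goal is to maximize $\varphi$ over $X$.*

**Step 0 (Initialization).** *For large enough absolute constants, set $N=\lceil C\mathcal L^4/\varepsilon\rceil$ and $\varrho=e^{-C\mathcal L}$. Run Vaidya's method, answering each proposal $x^k$ by Steps 1–3. Then go to Step 4.*

**Step 1 (Deterministic constraints).** *If $x^k\notin X$, answer with a nonzero $g^k$ such that $\langle g^k,u-x^k\rangle\ge0$ on $X$, and skip Steps 2 and 3.*

**Step 2 (Shift).** *From $\lceil C\mathcal L\rceil$ scenarios, compute the empirical $3/16$-quantile $\hat s$ of $\max_i(\langle v_i,\xi\rangle-\ell_i(x^k))$. Set $z^k=\ell(x^k)+\max(\hat s,0)\mathbf 1$. Declare the iteration shifted if $\hat s>0$, and regular otherwise.*

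**Step 3 (Oracle).** *Let $\hat w^k$ be the average of $W(z^k,\xi)$ over $N$ new scenarios. Answer with $g^k=\sum_i\hat w^k_i\,\ell_i'(x^k)$, where $\ell_i'(x^k)$ is a supergradient. If $g^k=0$, go to Step 4 at once.*

**Step 4 (Aggregation).** *Let $Q$ be the intersection of $[-\Lambda,\Lambda]^n$ with the cuts from Step 1. By linear programming, find convex weights $\lambda_k$ on the shifted and regular iterations that minimize*

$$\max_{u\in Q}\ \sum_k\lambda_k\langle g^k,u-x^k\rangle.\tag{2.7}$$

*Return the $\lambda$-weighted average $\bar x$ of the regular iterates. If their total weight is zero, return any point of $X$.*

The shift moves an unreliable trial point to a place where scenarios are informative. It replaces the interpolation with a Slater point used in supporting hyperplane methods. Step 4 computes an accuracy certificate in the sense of [23]. It replaces the descent test of a bundle method, which would need accurate values of $\varphi$.

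## 3. Curvature Analysis

By (2.5), the noise of the oracle is an integral over the boundary of $K(z)$. Optimal transport expresses the curvature of $\log P$ mainly through an integral over the interior. We first connect the two kinds of integral with a constant that does not involve the dimension.

LEMMA 3.1 (Trace inequality). *Let $K=K(z)$ be bounded, with $P(z)\ge1/9$. Let $0<\tau\le1/2$ and $L=\log(2q/\tau)$. If $u\ge0$ is continuous on $K$ and locally Lipschitz in its interior, then*

$$\int_{\partial K}u\,d\gamma_\partial\le CL\int_K|\nabla u|\,d\gamma+CL^{5/2}\int_Ku\,d\gamma+\tau\max_Ku .$$

*Proof.* We may assume that $|\nabla u|$ is integrable. Boundedness of $K$ implies $m\le q$. By (2.3), we can choose $s\asymp L^{-1/2}$, with $s\le1$, such that the polytopes

$$K_1=K(z-s\mathbf 1)\supset K_2=K(z-2s\mathbf 1)$$

have measure at least $1/10$. Let $\Pi$ be the Euclidean projection onto $K_1$ and let $\Xi(y)=y-\Pi y$. This vector field is monotone, Lipschitz and piecewise affine. Almost everywhere its derivative is an orthogonal projection, of rank $k(y)=\operatorname{div}\Xi(y)\le q$. It points out of $K$:

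$$\langle\Xi(y),v_i\rangle\ge s\qquad\text{for }y\in F_i(z).\tag{3.1}$$

We bound $\Xi$ and its divergence outside a small set, and then apply the divergence theorem.

*The exceptional set.* Consider the 1-Lipschitz function

$$\Theta(y)=\max\Big\{\operatorname{dist}(y,K_2),\ \max_i|\langle v_i,y\rangle|\Big\},$$

and put $\tau'=\tau s/(2q)$, so that $\log(1/\tau')\le CL$. Gaussian concentration around $K_2$ and a union bound over $i$ give a radius $R\asymp\sqrt L$ with $\gamma\{\Theta>R-1\}\le\tau'$.

Now thicken $F_i(z)\cap\{\Theta>R\}$ by the segment $[-1,1]v_i$. The result lies in $\{\Theta>R-1\}$. Since $\int_{-1}^1\Phi'(z_i+t)\,dt\ge\Phi'(z_i)$, each facet contributes at most $\tau'$, and

$$\gamma_\partial(\partial K\cap\{\Theta>R\})\le q\tau'\le\tau/2.\tag{3.2}$$

*The size of the field.* Suppose $\Theta(y)\le2R$, and let $y'$ be the point of $K_2$ nearest to $y$. Since $y'\in K_1$, both $|\Xi(y)|$ and $|\Pi y-y'|$ are at most $|y-y'|\le2R$.

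By the optimality conditions for the projection, $\Xi(y)=\sum_i\mu_iv_i$. Here $\mu_i\ge0$, and $\mu_i=0$ unless $\langle v_i,\Pi y\rangle=z_i-s$. Hence

$$s\sum_i\mu_i\le\langle\Xi(y),\Pi y-y'\rangle\le4R^2 .$$

As $|\langle v_i,y\rangle|\le2R$ for all $i$, we obtain

$$|\Xi(y)|\le2R\quad\text{and}\quad|\langle y,\Xi(y)\rangle|\le8R^3/s\le CL^2\qquad\text{on }\{\Theta\le2R\}.\tag{3.3}$$

*The divergence.* The map $y\mapsto y+\Xi(y)$ is injective, by monotonicity, and has Jacobian $2^{k(y)}$. Its image has Gaussian measure at most one, so

$$\int2^{k(y)}\exp\Big(-\langle y,\Xi(y)\rangle-\tfrac12|\Xi(y)|^2\Big)\,d\gamma(y)\le1 .$$

With (3.3), this gives $\gamma\{k>k_0,\ \Theta\le2R\}\le2^{-k_0}e^{CL^2}$ for every $k_0$. We can therefore fix $k_0\le CL^2$ such that

$$\gamma\{k>k_0,\ \Theta\le2R\}\le\tau'.\tag{3.4}$$

*Conclusion.* Let $\chi=\min\{1,(2-\Theta/R)_+\}$, and let $\nu$ be the outer normal of $K$. The divergence theorem gives

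$$\int_{\partial K}u\chi\langle\Xi,\nu\rangle\,d\gamma_\partial=\int_K\Big(\chi\langle\nabla u,\Xi\rangle+u\langle\nabla\chi,\Xi\rangle+u\chi\,\big(k-\langle y,\Xi\rangle\big)\Big)d\gamma .$$

By (3.1) and (3.2), the left side is at least $s\int_{\partial K}u\,d\gamma_\partial-\frac{s\tau}2\max u$. By (3.3), (3.4) and $|\nabla\chi|\le1/R$, the right side is at most

$$2R\int_K|\nabla u|\,d\gamma+CL^2\int_Ku\,d\gamma+q\tau'\max u .$$

Since $q\tau'=s\tau/2$, division by $s$ finishes the proof. □

We can now state the main structural result. For $P(z)>0$, define the scaled linearization gap of $\log P$ by

$$D(z,h)=\langle w(z),h\rangle-P(z)\log\frac{P(z+h)}{P(z)} .$$

THEOREM 3.2 (Curvature dominates noise). *Suppose $P(z)\ge1/8$. Then $D(z,h)\ge0$ for all $h$. Moreover, let $0<\tau\le1/2$ and $L=\log(2q/\tau)$. If $\|h\|_\infty\le3\sqrt L$, then*

$$\sum_iw_i(z)\,h_i^2\le CL^{5/2}\,D(z,h)+\tau\|h\|_\infty^2 .\tag{3.5}$$

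*Proof.* We may assume $P(z+h)>0$, since otherwise $D=+\infty$. Restricting to the span of the $v_i$, we may also assume $m\le q$.

Next we reduce to bounded polytopes. Add the $2m$ inequalities of a large cube, with zero increments $h_i$. This at most triples $q$ and keeps the measure above $1/9$. As the cube grows, $P(z)$, $P(z+h)$ and the weights of the original facets converge to their original values. So it suffices to treat bounded $K=K(z)$ and $K'=K(z+h)$ with $P(z)\ge1/9$.

Let $T$ be the Brenier map between the normalized restrictions of $\gamma$ to $K$ and to $K'$. It is the gradient of a convex function. Both domains are bounded and convex, and both densities are smooth and bounded away from zero. By Caffarelli's theorems [6, 7], $T$ is then $C^1$ inside $K$ and continuous up to the boundary.

Put $Y(y)=T(y)-y$. The change of variables formula reads

$$\log\frac{P(z+h)}{P(z)}=\log\det(I+\nabla Y)-\langle y,Y\rangle-\tfrac12|Y|^2.\tag{3.6}$$

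The matrix $\nabla Y$ is symmetric, with eigenvalues greater than $-1$. Let $b$ be its operator norm. Since $a-\log(1+a)\ge\frac14\min(|a|,a^2)$ for $a>-1$,

$$\Psi:=\operatorname{div}Y-\log\det(I+\nabla Y)\ge\tfrac14\min(b,b^2).$$

Integrate (3.6) over $K$ against $\gamma$, and use

$$\int_K(\operatorname{div}Y-\langle y,Y\rangle)\,d\gamma=\sum_i\int_{F_i}\langle Y,v_i\rangle\,d\gamma_\partial .$$

This formula holds on shrunken copies of $K$. It passes to the limit because $Y$ is continuous on $K$ and $\operatorname{div}Y\ge-m$. We obtain

$$D(z,h)=\underbrace{\int_K\big(\Psi+\tfrac12|Y|^2\big)d\gamma}_{\mathcal E}+\underbrace{\sum_i\int_{F_i}\big(h_i-\langle Y,v_i\rangle\big)d\gamma_\partial}_{\mathcal S}.\tag{3.7}$$

Because $T(K)\subset K'$, the slack $a_i=h_i-\langle Y,v_i\rangle$ is nonnegative on $F_i$. Thus $\mathcal E,\mathcal S\ge0$, which proves the first assertion.

Let $H=\|h\|_\infty$ and $u=\min(|Y|^2,H^2)$. At each point of $F_i$, either $|Y|\ge|h_i|/2$ or $a_i\ge|h_i|/2$. In both cases $h_i^2\le4u+2Ha_i$. Hence

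$$\sum_iw_ih_i^2\le4\int_{\partial K}u\,d\gamma_\partial+2H\mathcal S .$$

Almost everywhere, $|\nabla u|\le2\min(|Y|,H)\,b$. Treating $b\le1$ and $b>1$ separately gives

$$|\nabla u|\le|Y|^2+4(1+2H)\Psi .$$

We also have $u\le|Y|^2$ and $H\le3\sqrt L$. Lem. 3.1, applied with $\tau/4$, therefore yields

$$\int_{\partial K}u\,d\gamma_\partial\le CL^{5/2}\mathcal E+\tfrac\tau4H^2 .$$

Together with (3.7), this proves (3.5). □

For a nonsingular correlation matrix, we may take $\tau=\frac12\min_iw_i(z)$ and let $h\to0$. On the set $\{P\ge1/8\}$ this gives

$$-\nabla^2\log P(z)\ \succeq\ \frac{\operatorname{diag}\nabla P(z)}{C\log^{5/2}\big(4q/\min_i\partial_iP(z)\big)} .$$

So the normal distribution function is strongly log-concave relative to its own gradient, and no eigenvalue of the correlation matrix appears in the bound.

## 4. Link with the Original Problem

**4.1. Accuracy of the oracle.** The error in the estimated gradient decays like $N^{-1/2}$. The amount by which the resulting plane lies above $c$ is much smaller.

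THEOREM 4.1 (An upper oracle with error $1/N$). *Fix $z,z^*$ with $P(z),P(z^*)\ge1/8$. Let $\hat w$ be the average of $W(z,\xi)$ over $N$ scenarios, and let $L=\log(32qN/\delta)$. With probability at least $1-\delta$, we have $\|\hat w\|_1\le C\sqrt L$ and*

$$\langle\hat w,z^*-z\rangle\ge P(z)\log\frac{P(z^*)}{P(z)}-\frac{CL^4}N .$$

*Proof.* Put $\tau=\delta/(16N)$ and $r=\sqrt{2L}$. Then $L=\log(2q/\tau)$ and $q(1-\Phi(r))\le\tau$. All coordinates of $z$ and $z^*$ are at least $\Phi^{-1}(1/8)\ge-r$. Define

$$h_i=\min(z_i^*,r)-z_i\ \text{ if }z_i\le r,\qquad h_i=0\ \text{ otherwise.}$$

Then $\|h\|_\infty\le2r\le3\sqrt L$ and $P(z+h)\ge P(z^*)-\tau$.

With probability at least $1-N\tau$, no scenario violates an inequality with $z_i>r$. In that case $\|\hat w\|_1\le r+1$ and $\langle\hat w,z^*-z\rangle\ge\langle\hat w,h\rangle$.

Let $D=D(z,h)$ and $Z=\langle W(z,\xi),h\rangle$. Then $|Z|\le CL$. By (2.5) and Thm. 3.2, $\mathbb EZ^2\le CL^3(D+\tau)$. Since $\log(2/\delta)\le L$, Bernstein's inequality shows that, with probability at least $1-\delta/2$,

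$$\langle\hat w,h\rangle\ge\langle w,h\rangle-\sqrt{\frac{CL^4(D+\tau)}N}-\frac{CL^2}N\ge\langle w,h\rangle-D-\tau-\frac{CL^4}N .$$

Finally,

$$\langle w,h\rangle-D=P(z)\log\frac{P(z+h)}{P(z)}\ge P(z)\log\frac{P(z^*)}{P(z)}-C\tau,$$

and $\tau\le1/N$. □

To read this in the terms of [3], take $z=\ell(x)$, $z^*=\ell(y)$ and $g=\sum_i\hat w_i\ell_i'(x)$. By concavity of the $\ell_i$,

$$c(x)+\langle-g/\varphi(x),\,y-x\rangle\le c(y)+CL^4/N .$$

This is the upper oracle condition [3, (4.1)] at the fixed point $y$, with the exact value $c(x)$. The error does not depend on $|y-x|$. Algorithm 2.2 needs the condition only at one optimal point, and it never uses $c(x)$.

The curvature inequality also makes it cheap to compare two points when $P$ is nearly flat between them.

PROPOSITION 4.2 (Comparing two probabilities). *Let $0<\eta\le\omega\le1$ and $L=\log(16q/\eta)$. Suppose that $P(z^0),P(z^1)\ge1/4$, and that*

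$$P(z)\le\min\{P(z^0),P(z^1)\}+\omega\qquad\text{on the segment }[z^0,z^1].$$

*Then $CL^4\omega\eta^{-2}\log(2/\delta)$ scenarios suffice to estimate $P(z^1)-P(z^0)$ within $\eta$, with probability at least $1-\delta$.*

*Proof.* Let $\tau=\eta/8$ and $r=\sqrt{2L}$. For $j=0,1$, let $\bar z^j=\min(z^j,r\mathbf 1)$ coordinatewise. This lowers each probability by at most $\tau$. Put $h=\bar z^1-\bar z^0$ and $\bar z^t=\bar z^0+th$. Then $\|h\|_\infty\le2r$, and by log-concavity and monotonicity,

$$\tfrac18\le P(\bar z^t)\le\min_jP(\bar z^j)+2\omega\qquad\text{for } 0\le t\le1.\tag{4.1}$$

Draw $t$ uniformly from $[0,1]$, and set $Z=\langle W(\bar z^t,\xi),h\rangle$. Since $D\ge0$, the number $\langle w(\bar z^t),h\rangle/P(\bar z^t)$ is a supergradient of the concave function $t\mapsto\log P(\bar z^t)$. It equals the derivative for almost every $t$. Hence $\mathbb EZ=P(\bar z^1)-P(\bar z^0)$.

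Apply (3.5) at $\bar z^t$ to the increments $(1-t)h$ and $-th$. Add the two inequalities with weights $t$ and $1-t$. The linear terms cancel, and (4.1) gives

$$t(1-t)\sum_iw_i(\bar z^t)h_i^2\le CL^{5/2}\omega .$$

By (2.5) and the bound $|Z|\le CL$,

$$\mathbb EZ^2\le CL^3\int_0^1\min\Big\{1,\frac\omega{t(1-t)}\Big\}dt\le CL^4\omega .$$

By Bernstein's inequality, the average of the stated number of copies of $Z$ is within $\eta/2$ of $\mathbb EZ$ with probability at least $1-\delta$. The truncation adds an error of at most $\tau$. □

**4.2. Complexity results.** We start with probability maximization.

THEOREM 4.3 (Probability maximization). *Assume (2.1). Algorithm 2.2 uses at most $C\mathcal L^5n/\varepsilon$ scenarios and returns a point $\bar x\in X$. If $\varphi^*=\max_X\varphi\ge1/3$, then $\varphi(\bar x)\ge\varphi^*-\varepsilon$ with probability at least $1-\delta$.*

*Proof.* There are $M\le Cn\mathcal L$ iterations, which gives the count. Fix a maximizer $y$ before the run, and let $\varepsilon'=\varepsilon/120$.

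The variable sampled in Step 2 has the continuous distribution function $s\mapsto P(\ell(x^k)+s\mathbf 1)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every execution of Step 2 satisfies

$$P(\ell(x^k)+\hat s\mathbf 1)\in[1/8,1/4].$$

Then $P(z^k)\in[1/8,1/4]$ at shifted iterations, and $P(z^k)=\varphi(x^k)\in[1/8,\varphi^*]$ at regular ones.

Apply Thm. 4.1 conditionally on the past, with $z=z^k$, $z^*=\ell(y)$ and failure probability $\delta/(2M)$. The choice of $N$ makes its error at most $\varepsilon'$. The $\ell_i$ are concave, $\hat w^k\ge0$ and $z^k\ge\ell(x^k)$, so

$$\langle g^k,y-x^k\rangle\ge\langle\hat w^k,\ell(y)-z^k\rangle .$$

Note that $\frac18\log\frac43\ge\frac1{30}$. With probability at least $1-\delta$, every execution of Step 3 therefore satisfies $|g^k|\le C\Lambda\sqrt{\mathcal L}$ and

$$\langle g^k,y-x^k\rangle\ge-\varepsilon'+\begin{cases}\frac18\log\big(\varphi^*/\varphi(x^k)\big)&\text{if }k\text{ is regular},\\[2pt] \frac1{30}&\text{if }k\text{ is shifted.}\end{cases}\tag{4.2}$$

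We claim that no $u\in Q$ has $\langle g^k,u-x^k\rangle\ge\varepsilon'$ at all these iterations. This is clear if some $g^k$ vanishes. Otherwise, suppose such a point $u$ exists, and let $B\subset X\subset Q$ be a ball of radius $1/\Lambda$. For $\theta=\varepsilon'/(C\Lambda^2\sqrt{n\mathcal L})$, the ball $(1-\theta)u+\theta B$ lies in the set (2.6). Its radius exceeds $\varrho$, a contradiction.

By the minimax theorem, the optimal value of (2.7) is at most $\varepsilon'$. Taking $u=y$ and using (4.2), we get

$$\frac1{30}\sum_{k\text{ shifted}}\lambda_k+\frac18\sum_{k\text{ regular}}\lambda_k\log\frac{\varphi^*}{\varphi(x^k)}\le2\varepsilon' .$$

Both terms are nonnegative. The first shows that the regular iterations have total weight at least $1/2$. The second, together with log-concavity, gives $\log(\varphi^*/\varphi(\bar x))\le32\varepsilon'\le\varepsilon$. □

To solve (1.1), we maximize $\varphi$ under a budget on $f$ and search over the budget. The search needs accurate probabilities, but all of them can be obtained by comparison with a single one.

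THEOREM 4.4 (One accurate evaluation suffices). *Assume (2.1) and $1/2\le p<1$. With probability at least $1-\delta$, an $\varepsilon$-solution of (1.1) can be computed from*

$$C\mathcal L^6\Big(\frac n\varepsilon+\frac1{\varepsilon^{4/3}}\Big)$$

*scenarios and at most one call to any routine that evaluates $\varphi$ at a point with error at most $\varepsilon/8$. The call can be replaced by $C\varepsilon^{-2}\log(2/\delta)$ further scenarios.*

*Proof.* By deterministic convex minimization, find a number $b_0$ with $\varepsilon/2\le b_0-\min_Xf\le\varepsilon$. For $0\le j\le J=\lceil2\Lambda^2/\varepsilon\rceil$, put

$$b_j=b_0+j\varepsilon,\qquad X^j=\{x\in X:f(x)\le b_j\},\qquad\pi_j=\max_{X^j}\varphi .$$

Then $X^J=X$. Each $X^j$ has a separation oracle and contains a ball of radius $\varepsilon/(4\Lambda^3)$.

We shall test $O(\mathcal L)$ indices. Give every randomized subroutine the failure probability $\delta/(C\mathcal L)$, and suppose that none fails. Let $a=\varepsilon^{2/3}$, so that $\varepsilon\le a\le0.03$.

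To test $j$, run Algorithm 2.2 on $X^j$ with accuracy $\varepsilon/8$. Call its output $x^j$, and let $\varphi_j=\varphi(x^j)$. By Thm. 4.3,

$$\pi_j\le\max\{1/3,\ \varphi_j+\varepsilon/8\}.\tag{4.3}$$

Estimate $\varphi_j$ within $a$ by plain Monte Carlo, using $C\mathcal La^{-2}$ scenarios. Accept $j$ if the estimate exceeds $p+2a$, and reject it if the estimate is below $p-2a$.

In the remaining case, call $j$ *critical*. Then $|\varphi_j-p|\le3a$, and (4.3) gives $\pi_j\le p+4a$. At the first critical index $i$, call the evaluation routine at $x^i$.

At any later critical index $j$, the segment $[x^i,x^j]$ lies in $X^{\max(i,j)}$. By concavity of $\ell$ and monotonicity of $P$, we have $P\le p+4a$ on $[\ell(x^i),\ell(x^j)]$. So Prop. 4.2 applies with $\omega=7a$ and $\eta=\varepsilon/8$. It estimates $\varphi_j-\varphi_i$ from $C\mathcal L^5\varepsilon^{-4/3}$ scenarios.

Every critical $\varphi_j$ is thus known within $\varepsilon/4$. Accept a critical index if this estimate is at least $p+\varepsilon/2$, and reject it otherwise. In all cases, using (4.3),

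$$j\text{ accepted}\ \Longrightarrow\ \varphi_j\ge p,\qquad\quad j\text{ rejected}\ \Longrightarrow\ \pi_j<p+\varepsilon .$$

If $J$ is rejected, declare $X_\varepsilon$ empty. If $0$ is accepted, return $x^0$. Otherwise, bisection finds an accepted index $j$ such that $j-1$ is rejected. Every $y\in X_\varepsilon$ then satisfies $f(y)>b_{j-1}\ge f(x^j)-\varepsilon$, so $x^j$ is an $\varepsilon$-solution.

Adding the costs of the $O(\mathcal L)$ tests gives the bound. The last assertion follows from Hoeffding's inequality. □

**4.3. Matching lower bounds.** For lower bounds we must say how the data are accessed. A *constraint call* at $(x,y)\in X\times\mathbb R^m$ returns the first index $i$ maximizing $\langle v_i,y\rangle-\ell_i(x)$, together with $v_i$, $\ell_i(x)$ and a supergradient of $\ell_i$. Calls may be made adaptively, at arbitrary points. The data $X$, $f$ and $p$ are known.

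THEOREM 4.5 (Optimal number of constraint calls). *Consider randomized algorithms that access the inequalities only by constraint calls and succeed with probability at least $2/3$. There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $n\ge1$ and $\varepsilon\le\varepsilon_0$, under (2.1).*

*(i) To maximize $\varphi$ within $\varepsilon$ when $\max_X\varphi\ge1/3$, $\tilde O(n/\varepsilon)$ calls suffice, and $\Omega(n/\varepsilon)$ are needed in the worst case.*

*(ii) To find an $\varepsilon$-solution of (1.1) when $p\ge1/2$, $\tilde O(n/\varepsilon+\varepsilon^{-2})$ calls suffice, and $\Omega(n/\varepsilon+\varepsilon^{-2})$ are needed in the worst case.*

*The lower bounds hold for instances with affine data, $q\le n/\varepsilon^2$ and $\Lambda\le2\sqrt n$.*

*Proof.* The vector $W(\ell(x)+s\mathbf 1,\xi)$ is computed from two calls. So Thm. 4.3 gives the upper bound in (i). For (ii), use the search of Thm. 4.4, but estimate each of the $O(\mathcal L)$ critical values by plain Monte Carlo.

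*The instances.* Take $m=q=dk$, with $k$ larger than an absolute constant. Let the $v_i$ be the coordinate vectors, divided into $d$ groups of size $k$. For independent uniform signs $\sigma_{jl}$, set

$$\ell_{jl}(x)=t+\frac{x_0+\sigma_{jl}x_j}{2t},\qquad1\le j\le d,\quad1\le l\le k,\quad x\in[-1,1]^{d+1}.$$

Put $\psi(u)=-\log\Phi(t+u/t)$, and choose $t\ge2$ such that $q\psi(-1)=1/2$. Mills' ratio bounds give

$$\psi\asymp-\psi'\asymp\psi''\asymp1/q\qquad\text{on }[-1,1].$$

By independence of the coordinates of $\xi$,

$$-\log\varphi(x)=\sum_{j=1}^dH_j(x_j),\qquad H_j(u)=\sum_{l=1}^k\psi\Big(\frac{x_0+\sigma_{jl}u}2\Big).$$

In particular, $\varphi>1/2$ and $\partial\varphi/\partial x_0\asymp1$. Write $S_j=\sum_l\sigma_{jl}$. By fixing the internal randomness, it suffices to consider deterministic algorithms.

*A call reveals few signs.* At a query, each inequality whose sign is still hidden has two possible violations. Order these inequalities by the larger one, in decreasing order, breaking ties by index. Reveal their signs in this order until an inequality attains its larger value.

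The answer to the call is then determined by the revealed signs. At most two signs are revealed per call on average. Conditionally on all that has been revealed, the other signs remain independent and uniform.

Suppose the algorithm makes at most $q/40$ calls. By Markov's inequality, with probability at least $4/5$ it reveals at most $q/4$ signs. Let $\bar x$ be its output.

*The bound $n/\varepsilon$.* Take $x_0=\bar x_0$ in the definition of $H_j$. We have $H_j''\asymp k/q$ and $|H_j'(0)|\le C|S_j|/q$. Let $\theta$ be a small absolute constant. If $|S_j|\le\theta k$, the minimizer of $H_j$ is interior, and

$$H_j(\bar x_j)-\min_{[-1,1]}H_j\gtrsim\frac qk\,H_j'(\bar x_j)^2.\tag{4.4}$$

Call a group *open* if at least $k/2$ of its signs are hidden. Call it *exceptional* if $|S_j|>\theta k$, or if it is open and $|H_j'(\bar x_j)|<\theta\sqrt k/q$.

Given the revealed signs, $H_j'(\bar x_j)$ is an affine function of the number of hidden plus signs, with slope of modulus $\asymp1/q$. In an open group this number is binomial, with point masses at most $C/\sqrt k$. For small $\theta$ and large $k$, each group is therefore exceptional with probability at most $1/20$.

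So, with probability at least $4/5$, at most $d/4$ groups are exceptional. If at most $q/4$ signs are revealed, at least $d/2$ groups are open. With probability at least $3/5$, then, at least $d/4$ groups are open and not exceptional. By (4.4), each of these loses $\gtrsim1/q$, and

$$\max_{x:\,x_0=\bar x_0}\varphi(x)-\varphi(\bar x)\gtrsim1/k.\tag{4.5}$$

For (i), fix $x_0=0$ and take $d=n$. Let $k=\lfloor\theta'/\varepsilon\rfloor$ for a small constant $\theta'$. By (4.5), the algorithm fails with probability at least $3/5$.

For (ii) with $n\ge2$, take $d=n-1$, $f(x)=x_0$ and $p=\varphi(0)$. This $p$ does not depend on the signs, and $X_\varepsilon$ contains $(1,0,\dots,0)$. By Jensen's inequality, feasible points satisfy $x_0\ge-\sum_j|S_j|/q$. For large $k$, this bound is at least $-1/2$ with probability at least $0.99$.

On that event, an $\varepsilon$-solution satisfies

$$\max_{x:\,x_0=\bar x_0}\varphi(x)\le p+C\varepsilon\le\varphi(\bar x)+C\varepsilon .$$

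Otherwise, lowering $x_0$ by $2\varepsilon$ at the maximizer would give a point of $X_\varepsilon$ with cost $f(\bar x)-2\varepsilon$. For $k=\lfloor\theta'/\varepsilon\rfloor$ with $\theta'$ small, the last display is incompatible with (4.5). The success probability is therefore at most $2/5+1/100$.

*The bound $\varepsilon^{-2}$.* Take $d=1$ and $q=\lfloor\theta'\varepsilon^{-2}\rfloor$, and fix $x_1=1$. The only effective variable is $x_0$; add dummy variables to reach dimension $n$. Let $f(x)=x_0$, and define $p$ by

$$-\log p=\tfrac q2\big(\psi(1/2)+\psi(-1/2)\big).$$

With probability at least $0.99$, we have $|\varphi-p|\le C/\sqrt q$ at $x_0=0$. For small $\varepsilon$, some point of $X$ then has probability exactly $p+\varepsilon$. An $\varepsilon$-solution must therefore satisfy $p\le\varphi(\bar x)\le p+C\varepsilon$.

Suppose at most $q/4$ signs have been revealed. Given these, $\log\varphi(\bar x)$ is an affine function, with slope $\asymp1/q$, of a binomial variable with at least $3q/4$ trials. It falls in a prescribed interval of length $C\varepsilon$ with probability at most $C(\varepsilon q+1)/\sqrt q$. This is at most $1/10$ for small $\theta'$ and $\varepsilon_0$. The success probability is thus at most $1/5+1/100+1/10<2/3$.

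The larger of the two lower bounds is at least half their sum, which proves (ii). □

**4.4. Relation with previous work.** In [3, § 5.6], the linearization error is bounded through the diameter of $X$ and the precision of the individual integrals. With $N$ Monte Carlo samples, that bound has order $N^{-1/2}$. Thm. 4.1 replaces the gradient's contribution by $\tilde O(1/N)$ at each fixed point, with no diameter factor.

Level bundle methods with adjustable oracle accuracy are studied in [2]. Randomized methods for convex probabilistic programs include [17, 10], and stochastic approximation is applied to a related maximization model in [4]. The spherical-radial decomposition [1, 16] reduces the variance of each evaluation. We know of no earlier $o(\varepsilon^{-2})$ bound for maximizing $\varphi$ that holds without a conditioning assumption and without exponential dependence on the dimension. Nor do we know an earlier method for (1.1) whose guarantee needs only one accurate evaluation.

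Several of our ingredients are borrowed:

- The disjoint prisms behind (2.4) are Nazarov's device for bounding Gaussian surface area [22].
- The transport computation leading to (3.7) follows the pattern of [9].
- Combining a Brenier map with a trace inequality is the strategy of Figalli, Maggi and Pratelli [11]. Trace inequalities also underlie the local Brunn–Minkowski inequalities of Kolesnikov and Milman [18, 19].
- Deriving a $1/N$ rate from a bound of variance by excess loss is standard in statistics [5].

The new steps are the vector field of Lem. 3.1, which gives a polylogarithmic trace constant, and the use of the resulting inequality (3.5) to control the oracle variance (2.5).

The general stability theorems for the Prékopa–Leindler inequality in [12, 21] control an $L^1$ distance, with constants that grow with the dimension. The logarithmic Brunn–Minkowski inequality announced in [24] would give a sharper form of (3.5) when $K(z)$ and $K(z+h)$ are both symmetric about the origin. That symmetry fails in (1.1), and we do not use the result. Strong log-concavity of the distribution function appears as a hypothesis in the stability theory of Henrion and Römisch [15]. Thm. 3.2 supplies a modulus for nonsingular Gaussian laws on compact convex subsets of $\{P\ge1/8\}$.

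## 5. Energy Application: Hydro Reservoir Management

The model in [3, (5.6)] has a linear cost, a polytope $X$, and the constraint

$$\mathbb P[a^r+A^rx\le\eta\le b^r+A^rx]\ge0.8,\qquad\eta\sim\mathcal N(0,\Sigma).$$

Write $\eta=\Sigma^{1/2}\xi$, and set

$$v_{\pm i}=\pm\frac{\Sigma^{1/2}e_i}{\sqrt{\Sigma_{ii}}},\qquad\ell_{+i}(x)=\frac{(b^r+A^rx)_i}{\sqrt{\Sigma_{ii}}},\qquad\ell_{-i}(x)=-\frac{(a^r+A^rx)_i}{\sqrt{\Sigma_{ii}}}.$$

This is (1.1) with $m=48$ and $q=96$. Assumption (2.1) holds after passing to the affine hull of $X$, so Thm. 4.4 applies. Reservoir levels at consecutive time steps are strongly correlated, but the bounds do not depend on these correlations.

The oracle (2.4) simulates one inflow trajectory and finds the reservoir bound violated by the most standard deviations. It then moves the trajectory, by Gaussian regression, until that bound is just met. If the corrected trajectory respects all bounds, that bound receives a weight in the cut.

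In comparison, the gradient formula used in [3] involves one integral for each of the 96 bounds, in addition to the integral for the value. The run mentioned in the introduction, at precision $10^{-4}$, takes 222 iterations. The method of Thm. 4.4 calls an integration code at most once in the whole run.

## Conclusions

For convex joint chance constrained programs with Gaussian right-hand sides and $p\ge1/2$, the cost of optimizing and the cost of integrating accurately are additive. Finding the best decision for a given budget takes $\tilde O(n/\varepsilon)$ scenarios, and one accurate integral fixes its probability level. For constraint calls, the resulting bound $n/\varepsilon+\varepsilon^{-2}$ is optimal up to logarithms.

The lower bounds concern that oracle model. They do not exclude faster integration rules for explicit or low-dimensional data, and Thm. 4.4 can use any such rule. Random coefficients multiplying $x$ and non-Gaussian laws are not covered. We have not optimized the constants or the powers of the logarithm, and we report no numerical tests.
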